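# Ranking Noise Contrastive Estimation Without Realizability: The Exact Approximation Factor of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Tu and Sindhwani analyzed ranking noise contrastive estimation (R-NCE) with a learned negative sampler, assuming that the energy model can represent the data exactly. In that setting they found that a rich sampler gains nothing from adversarial training. We determine how far their guarantees extend to misspecified models. Without adversarial training, arbitrarily small misspecification can cause arbitrarily large KL error, for every sampler fixed in advance. With adversarial training, R-NCE with $K$ negatives comes within a factor $\alpha_K$ of the best KL error in the model class, provided the sampler class contains a certain mixture of the data with each model. Here $\alpha_K>1$ solves $\log\alpha+1/\alpha-1=\log(1+1/K)$, so $\alpha_1\approx4.31$ and $\alpha_K=1+\sqrt{2/K}+O(1/K)$. The factor is optimal for every $K$, does not depend on the dimension, and needs no bound on the energies. We also show that no proper ranking loss achieves a factor below $1+1/(17K)$, even with unrestricted samplers. These results concern global solutions of the population objectives, for strictly positive densities.

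## 1 Introduction

A policy that imitates a demonstrator must often spread its probability over several distinct behaviors. Energy-based models (EBMs) do this with a single scalar network [5], but their likelihood involves an intractable partition function. R-NCE [2, 4] avoids the partition function by training the model to pick the demonstrated action out of a list that also contains $K$ negative samples.

Singh, Tu and Sindhwani [1] built a theory of R-NCE with a learned negative sampler. The true distribution maximizes the population objective for every sampler (their Theorem 4.4). If the sampler can represent the data, then adversarial training drives it to the data distribution (their Proposition 4.13). They conclude that such a sampler may as well be fitted to the data directly.

These results assume *realizability*, meaning that some energy in the class reproduces the data distribution exactly. A network trained on human demonstrations satisfies this only approximately. Maximum likelihood tolerates the difference, because its population solution is the model closest to the data in KL divergence. We ask how much of this tolerance R-NCE retains when $K$ is fixed. Our contributions are as follows.

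- **The adversarial objective is within a constant factor of the KL divergence.** The centered R-NCE loss, maximized over all samplers, lies between $\mathrm{KL}/\alpha_K$ and $\mathrm{KL}$. An explicit mixture of the data and the model certifies the lower bound (Theorem 4.1).
- **The approximation factor of adversarial R-NCE is exactly $\alpha_K$.** If the sampler class contains these mixtures, every max-min solution is within a factor $\alpha_K$ of the best model (Theorem 4.3). Two actions and two models suffice to show that the factor cannot be lowered (Theorem 4.4).
- **A sampler fixed in advance has no finite factor.** This holds even if the sampler is designed with full knowledge of the data distribution and the model class (Theorem 4.5). The equivalence of the two training schemes in [1] therefore fails under arbitrarily small misspecification.
- **No proper ranking loss has factor one.** With unrestricted adversarial samplers, every such loss has factor at least $1+1/(17K)$ (Theorem 4.7).

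## 2 Related work

**Statistical Theory of NCE.** NCE is due to Gutmann and Hyvärinen [3]. Consistency of the ranking variant was proved by Ma and Collins [2] and extended to learned samplers in [1]. The effect of the noise distribution on the variance is studied in [12, 13]. These results concern well-specified models.

Other results take the number of negatives to infinity. In that limit binary NCE approaches maximum likelihood [6]. For misspecified ranking NCE, Dai, Li and Schuurmans [7, Appendix A.3] prove convergence to the KL projection, assuming bounded scores and a well-separated optimum. Their error terms are additive and exponential in the score bound. Our bound is multiplicative, holds for every $K\ge1$, and allows unbounded energies. In exchange, it needs a rich adversarial sampler.

**Samplers That Respond to the Model.** Adversarial noise was proposed in [9, 10]. Gao et al. [9] observed that the sampler's update in binary NCE pulls it toward both the data and the model. Our mixture is a quantitative counterpart of that observation.

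Olmin et al. [8] showed that if the sampler equals the current model and is not differentiated, the expected R-NCE gradient is $K/(K+1)$ times the likelihood gradient. This is a different way to handle misspecification, and it does not describe the solutions of the max-min game. Variational max-min likelihood [11] has factor one with unrestricted samplers, but a restricted sampler can bias it even under realizability. We know of no earlier approximation factor for adversarial R-NCE.

**Tools.** Optimal approximation factors are a standard question in agnostic density estimation [14]. Our proofs use defensive mixtures from importance sampling [15], the two-point decomposition from Skorokhod embedding [17], and the definition of proper scoring rules [16].

## 3 Ranking Noise Contrastive Estimation

### 3.1 Notation

Contexts $x$ are drawn from a fixed distribution, and actions $y$ lie in a $\sigma$-finite measure space. All conditional densities are jointly measurable and strictly positive. The data density is $p(y\mid x)$, the models are $p_\theta(y\mid x)\propto\exp\mathcal E_\theta(x,y)$ for $\theta\in\Theta$, and the samplers form a class $\mathcal Q$. For a conditional density $\pi$, put

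$$D(\pi):=\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big),\qquad \mathrm{OPT}:=\inf_{\theta\in\Theta}D(p_\theta).$$

Fix $K\ge1$ and let $m:=K+1$. Given $x$, independently draw a positive $y_0\sim p$ and negatives $y_1,\dots,y_K\sim q$. With weights $w:=\pi/q$, the population objective and the *centered loss* are

$$L(\pi,q):=\mathbb E\log\frac{w(y_0)}{\sum_{j=0}^Kw(y_j)},\qquad G(\pi,q):=-L(\pi,q)-\log m.$$

The partition function cancels in both. Following [1], we call $\bar\theta$ a *Stackelberg solution* if

$$\bar\theta\in\arg\max_{\theta\in\Theta}\inf_{q\in\mathcal Q}L(p_\theta,q)=\arg\min_{\theta\in\Theta}\sup_{q\in\mathcal Q}G(p_\theta,q).$$

The interpolating objective of [1] is the special case in which the interpolation time is part of the context.

### 3.2 The Constant

Let $\beta\in(1,e)$ be the solution of $\beta\log\beta-\beta+1=1/m$, and define

$$r:=m\beta-K=m\beta\log\beta,\qquad c:=1-\log\beta=\frac K{K+r},\qquad \alpha_K:=\frac1c. \tag{3.1}$$

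Since $\alpha_K=m\beta/K$, this agrees with the equation in the abstract. The table gives $\alpha_K$ for one negative and for the three values of $K$ used with R-NCE in the experiments of [1].

| $K$ | 1 | 9 | 31 | 63 |
|---|---|---|---|---|
| $\alpha_K$ | 4.31 | 1.64 | 1.30 | 1.20 |

To each model $\pi$ we associate the sampler

$$q_\pi:=\Big(1-\frac1r\Big)p+\frac1r\,\pi.$$

**Intuition.** Suppose a model wastes a small probability $\epsilon$ on an action that the demonstrator almost never takes. Its KL error is then about $\epsilon$. If the sampler proposes this action with small probability $\tau$, the action has weight about $R=\epsilon/\tau$, and the centered loss is about

$$K\tau\log\frac{K+R}m=\epsilon\cdot\frac KR\log\frac{K+R}m.$$

A sampler fitted to the data has $\tau\approx0$, so the mistake costs almost nothing. An adversary can choose $R$. The tangent to the logarithm at $R=r$ gives

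$$K\log\frac{K+R}m\le K\log\beta+\frac{K(R-r)}{K+r}=cR, \tag{3.2}$$

with equality at $R=r$. The adversary can thus charge the fraction $c$ of the KL error. The main work of this paper is to prove that no other kind of error, of any size, is charged a smaller fraction.

## 4 Analysis

All proofs are in Appendix A.

### 4.1 Comparison to the KL Divergence

**Theorem 4.1 (Two-Sided Bound).** *For every $K\ge1$ and all positive conditional densities $p$ and $\pi$,*

$$\frac{D(\pi)}{\alpha_K}\le G(\pi,q_\pi)\le\sup_qG(\pi,q)\le D(\pi),$$

*where the supremum is over all positive conditional densities.*

Taking $\pi=p$ recovers the saddle value $-\log(K+1)$ of [1, Proposition 4.13]. For other models, the distance of the adversarial objective from that value determines the KL error up to the factor $\alpha_K$. This remains true when the error is much larger than $\log K$.

### 4.2 The Approximation Factor

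The lower bound uses one sampler per model, and that sampler need only be covered approximately.

**Definition 4.2 (Richness).** Let $\zeta\in(0,1]$. The class $\mathcal Q$ is *$\zeta$-rich* if for each $\theta\in\Theta$ some $q\in\mathcal Q$ satisfies $q\ge\zeta\,q_{p_\theta}$.

**Theorem 4.3 (Oracle Inequality).** *If $\mathcal Q$ is $1$-rich, every Stackelberg solution satisfies*

$$D(p_{\bar\theta})\le\alpha_K\,\mathrm{OPT}.$$

*More generally, let $\mathcal Q$ be $\zeta$-rich, and let $\hat\theta$ maximize $\inf_{q\in\mathcal Q}L_n(p_\theta,q)$, where $L_n$ is any objective within $\delta_n$ of $L$ uniformly on $\Theta\times\mathcal Q$. Then*

$$D(p_{\hat\theta})\le\frac{\alpha_K}\zeta\Big(\mathrm{OPT}+(1-\zeta)\log(K+1)+2\delta_n\Big).$$

In particular, $L_n$ can be the empirical objective. If a uniform law of large numbers holds and $\mathcal Q$ is $1$-rich, the empirical Stackelberg solutions have limiting error at most $\alpha_K\mathrm{OPT}$.

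Adversarial R-NCE therefore has two separate guarantees. If the energy class is realizable, its solutions are exact even with a weak sampler class, under the regularity conditions of [1, Proposition 4.16]. If the sampler class is rich, its solutions are near-optimal even with a misspecified energy class. The factor in the second guarantee cannot be reduced.

**Theorem 4.4 (Sharpness).** *Fix $K\ge1$, $\alpha<\alpha_K$ and $\varepsilon>0$. There is a problem with one context, two actions and two models, with $0<\mathrm{OPT}\le\varepsilon$, such that for every $1$-rich class $\mathcal Q$ the Stackelberg solution is unique and satisfies $D(p_{\bar\theta})>\alpha\,\mathrm{OPT}$.*

### 4.3 Can the Sampler Be Fixed in Advance?

The algorithm of [1] trains the sampler without reference to the energy model. Its population target is therefore a maximizer of $\theta\mapsto L(p_\theta,q)$ for a fixed $q$, ideally $q=p$.

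**Theorem 4.5 (Fixed Samplers).** *Fix $K\ge1$. The following examples have one context.*

1. *For every $\varepsilon>0$ there is a one-parameter exponential family on three actions, with $\Theta=[0,2]$ and $\mathrm{OPT}\le\varepsilon$, such that every maximizer of $L(p_\theta,p)$ has $D(p_\theta)\ge1/\varepsilon$.*
2. *For every even $N\ge4$ with $N\ge48m\log N$, there is a class of $N+1$ models on $N$ actions with $\mathrm{OPT}\le6m(\log N)/N$ and the following property. For every positive sampler $q$, every maximizer of $L(p_\theta,q)$ has $D(p_\theta)\ge\frac12\log N$.*

In the second example the demonstrator is uniform, while the selected policy puts probability at least $1-1/N$ on a single action. The example also shows that the order of play matters. Theorem 4.3 applies when the energy model commits first, and no finite factor holds when the sampler commits first.

### 4.4 A Lower Bound for All Proper Losses

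The logarithmic loss makes the true model optimal for every sampler because it is a proper scoring rule. One might hope that another proper rule keeps this property and also achieves factor one.

**Definition 4.6 (Proper Ranking Loss).** A *ranking loss* is a function $\phi:(0,\infty)^m\to\mathbb R$ that is invariant under scaling of its argument and under permutations of its last $K$ coordinates. Write $\phi_i(v)$ for its value when $v_i$ is moved to the first position. The loss is *proper* if

$$\sum_{i=0}^Kv_i\phi_i(v)\le\sum_{i=0}^Kv_i\phi_i(v')\qquad\text{for all }v,v'.$$

Put $G^\phi(\pi,q):=\mathbb E\,\phi(w(y_0),\dots,w(y_K))$. We say $\phi$ *achieves factor $\alpha$* if, in every problem with finitely many contexts, actions and models, every minimizer of $\theta\mapsto\sup_qG^\phi(p_\theta,q)$ has $D(p_\theta)\le\alpha\,\mathrm{OPT}$. The supremum is over all positive samplers.

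**Theorem 4.7 (Proper Losses).** *If a proper ranking loss with $K$ negatives achieves factor $\alpha$, then $\alpha\ge1+\frac1{17K}$.*

No continuity or convexity of the loss is assumed.

## 5 Conclusion

The population guarantees of [1] extend beyond realizability when the sampler is adversarial and rich, and the optimal factor is then $\alpha_K$. With a sampler fixed in advance, they do not extend with any finite factor.

Two questions remain open. First, the best factor over all proper ranking losses lies between $1+1/(17K)$ and $1+\sqrt{2/K}+O(1/K)$, and we have not determined its order. Second, richness asks more of the sampler than the small flows favored in [1] are likely to provide, and our results assume global solutions. It would be useful to know what gradient-based training with such flows can guarantee.

## References

[1] S. Singh, S. Tu, V. Sindhwani. Revisiting energy based models as policies: Ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803, 2023.

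[2] Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018.

[3] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *AISTATS*, 2010.

[4] R. Jozefowicz, O. Vinyals, M. Schuster, N. Shazeer, Y. Wu. Exploring the limits of language modeling. arXiv:1602.02410, 2016.

[5] P. Florence et al. Implicit behavioral cloning. *CoRL*, 2021.

[6] L. Riou-Durand, N. Chopin. Noise contrastive estimation: Asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.

[7] B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning: A unified view from component analysis to self-supervised learning. arXiv:2601.20154, 2026.

[8] A. Olmin, J. Lindqvist, L. Svensson, F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.

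[9] R. Gao, E. Nijkamp, D. P. Kingma, Z. Xu, A. M. Dai, Y. N. Wu. Flow contrastive estimation of energy-based models. *CVPR*, 2020.

[10] A. J. Bose, H. Ling, Y. Cao. Adversarial contrastive estimation. *ACL*, 2018.

[11] B. Dai et al. Exponential family estimation via adversarial dynamics embedding. *NeurIPS*, 2019.

[12] O. Chehab, A. Gramfort, A. Hyvärinen. The optimal noise in noise-contrastive learning is not what you think. arXiv:2203.01110, 2022.

[13] H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189, 2022.

[14] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[15] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.

[16] T. Gneiting, A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA* 102, 2007.

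[17] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed., Chapter 14. Springer, 2002.

## A Proofs

### A.1 The Two-Sided Bound

We prove Theorem 4.1 for a fixed context. The general statement follows by averaging over $x$.

**Upper bound.** We may assume $D(\pi)<\infty$. Since $\mathbb E_qw=1$, Jensen's inequality, applied first to the negatives and then to the positive, gives

$$-L(\pi,q)\le\mathbb E_p\log\Big(1+\frac{Kq}\pi\Big)=D(\pi)+\mathbb E_p\log\frac{\pi+Kq}p\le D(\pi)+\log m.$$

The lower bound takes five steps.

**Step 1: An inequality for sample means.** Let $q=q_\pi$. Then $0<w<r$, $\mathbb E_qw=1$, and $p/q=z(w)$, where $z(t):=(r-t)/(r-1)$. On $(0,r]$ define

$$h(t):=t-1-z(t)\log t,\qquad g(t):=z(t)\log z(t)-z(t)+1,\qquad f:=h+g.$$

These functions and their first derivatives vanish at $1$, and $g$ is bounded. For $0<t<r$,

$$h''(t)=\frac{r+t}{(r-1)t^2},\qquad g''(t)=\frac1{(r-1)(r-t)},\qquad\frac{f''(t)}{h''(t)}=\frac{r^2}{r^2-t^2}. \tag{A.1}$$

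Let $w_0,\dots,w_K$ be independent, each with the law $\nu$ of $w$ under $q$, and let $\bar w$ be their average. Since $\mathbb Ew_0=\mathbb Ez(w_0)=1$,

$$D(\pi)=\mathbb E\Big[z(w_0)\log\frac{z(w_0)}{w_0}\Big]=\mathbb Ef(w_0).$$

If $D(\pi)=\infty$, then $\mathbb E_p\log(1/w)=\infty$. In that case $-L\ge\Pr(w_1\ge1)\,\mathbb E_p\log(1+1/w)=\infty$, and we are done.

Otherwise $\log w_0$ and $\log\bar w$ are integrable. Because $z$ is affine, symmetry gives $\mathbb E[z(w_0)\log\bar w]=\mathbb E[z(\bar w)\log\bar w]$. Hence

$$G(\pi,q)=\mathbb E\Big[z(w_0)\log\frac{\bar w}{w_0}\Big]=\mathbb Eh(w_0)-\mathbb Eh(\bar w).$$

With $U:=h-cf$, it remains to prove

$$\mathbb Eh(\bar w)\le\mathbb EU(w_0). \tag{A.2}$$

**Step 2: Reduction to two-point laws.** By (A.1), $h''(t)=\int_0^\infty e^{-st}\frac{1+rs}{r-1}\,ds$. Integrating twice from $t=1$ gives

$$h(t)=\int_0^\infty\big(e^{-st}-e^{-s}+se^{-s}(t-1)\big)\frac{1+rs}{(r-1)s^2}\,ds.$$

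The integrand is nonnegative, so Tonelli's theorem yields

$$\mathbb Eh(\bar w)=\int_0^\infty\Big(\big(\mathbb Ee^{-sw_0/m}\big)^m-e^{-s}\Big)\frac{1+rs}{(r-1)s^2}\,ds.$$

The map $t\mapsto t^m$ is convex on $[0,\infty)$. So if $\nu$ is a mixture of mean-one laws, the left side of (A.2) is at most the corresponding mixture of left sides. The right side is linear in $\nu$, and $U=(1-c)h-cg$ is bounded below.

For $a<1<b$, let $\nu_{a,b}$ be the mean-one law on $\{a,b\}$. If $\nu$ is the point mass $\delta_1$, both sides of (A.2) vanish. Otherwise

$$\nu=\nu(\{1\})\,\delta_1+\frac1{\mathbb E(w_0-1)_+}\iint_{a<1<b}(b-a)\,\nu_{a,b}\;\nu(da)\,\nu(db),$$

as one checks from $(b-a)\nu_{a,b}=(b-1)\delta_a+(1-a)\delta_b$. It thus suffices to prove (A.2) for $\nu=\nu_{a,b}$ with $0<a<1<b\le r$.

**Step 3: Separating the two atoms.** Let $\psi(t):=h(t)/(t-1)$, with $\psi(1)=0$. Then

$$\psi(t)=1-\frac{\log t}{t-1}+\frac{\log t}{r-1}=\int_0^\infty\Big(\frac1{1+s}-\frac1{t+s}\Big)\omega(s)\,ds,\qquad\omega(s):=\frac1{1+s}+\frac1{r-1}.$$

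So $\psi$ is concave. Its divided difference, extended by continuity to $t=a$, is

$$\psi[a,t]:=\frac{\psi(t)-\psi(a)}{t-a}=\int_0^\infty\frac{\omega(s)\,ds}{(a+s)(t+s)}, \tag{A.3}$$

which is decreasing and convex in $t$.

Let $\tau:=(1-a)/(b-a)$ be the mass at $b$. Put $\kappa:=\tau(b-1)=(1-\tau)(1-a)$ and $S:=w_1+\dots+w_K$. By symmetry,

$$\mathbb Eh(\bar w)=\mathbb E[(w_0-1)\psi(\bar w)]=\kappa\Big(\mathbb E\psi\big(\tfrac{b+S}m\big)-\mathbb E\psi\big(\tfrac{a+S}m\big)\Big).$$

On the other side,

$$\mathbb EU(w_0)=\kappa\Big(\frac{U(b)}{b-1}-\psi(a)-\frac{cf(a)}{1-a}\Big).$$

Therefore (A.2) follows from the two inequalities

$$\mathbb E\psi\big(\tfrac{b+S}m\big)\le\frac{U(b)}{b-1}, \tag{A.4}$$

$$\mathbb E\psi\big(\tfrac{a+S}m\big)-\psi(a)\ge\frac{cf(a)}{1-a}. \tag{A.5}$$

**Step 4: Proof of (A.4).** By concavity, the left side is at most $\psi(\frac{b+K}m)=m\,h(\frac{b+K}m)/(b-1)$. It suffices to show that

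$$F(t):=h(t)-cf(t)-m\,h\big(\tfrac{t+K}m\big)\ge0\qquad\text{on }[1,r].$$

We have $F(1)=F'(1)=0$. At the other endpoint, $h(r)=r-1$ and $f(r)=r$. Since $z(\beta)=K/m$, (3.1) gives

$$m\,h(\beta)=r-1-K\log\beta=r-1-cr. \tag{A.6}$$

Hence $F(r)=0$. By (A.1),

$$\frac{F''(t)}{h''(t)}=1-\frac{cr^2}{r^2-t^2}-B(t),\qquad B(t):=\frac{t^2(mr+K+t)}{(t+K)^2(r+t)}.$$

On $[1,r]$ we have $t+K\le m\beta<3m$, $r+t\ge2t$, and $mr+K+t\ge m(r+1)$. Consequently,

$$(\log B)'(t)=\frac{2K}{t(t+K)}-\frac{K(r+1)}{(r+t)(mr+K+t)}\ge\frac{2K}{3mt}-\frac K{2mt}>0.$$

Thus $F''/h''$ is decreasing. So for some $t_0\in[1,r]$, the function $F$ is convex on $[1,t_0]$ and concave on $[t_0,r]$. It is nonnegative on the first interval because $F(1)=F'(1)=0$. It is nonnegative on the second because it is nonnegative at both endpoints.

**Step 5: Proof of (A.5).** Write $(a+S)/m=a+X$, where $X=(b-a)M/m$ and $M\sim\mathrm{Bin}(K,\tau)$. Then

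$$\mathbb EX=\frac{K(1-a)}m=c\beta(1-a),\qquad a+\frac{\mathbb EX^2}{\mathbb EX}=\frac{a+b+K-1}m\le\beta.$$

Apply Jensen's inequality to (A.3) under the law of $X$ reweighted by $X/\mathbb EX$, and then use monotonicity. This gives

$$\mathbb E\psi(a+X)-\psi(a)=\mathbb E\big[X\,\psi[a,a+X]\big]\ge c\beta(1-a)\,\psi[a,\beta].$$

It remains to show that $\beta\,\psi[a,\beta]\ge f(a)/(1-a)^2$. Note that

$$\frac{h(a)}{(1-a)^2}=\psi[a,1],\qquad(\beta-a)\,\psi[a,\beta]=\psi(\beta)+(1-a)\,\psi[a,1].$$

After multiplying by $\beta-a$, the required inequality becomes

$$\beta\psi(\beta)\ge(\beta-1)\,a\,\psi[a,1]+(\beta-a)\frac{g(a)}{(1-a)^2}.$$

Since $g''\le(r-1)^{-2}$ on $(0,1]$, the right side is at most

$$T(a):=(\beta-1)\int_0^\infty\frac a{a+s}\cdot\frac{\omega(s)}{1+s}\,ds+\frac{\beta-a}{2(r-1)^2}.$$

Use $\omega\ge1/(r-1)$, $\int_0^\infty s(1+s)^{-3}ds=\frac12$, and $r-1=m(\beta-1)$. For $a\le1$ these give

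$$T'(a)\ge\frac1{2m}-\frac1{2m^2(\beta-1)^2}\ge0,$$

where the last step holds because $1/m=\beta\log\beta-\beta+1\le(\beta-1)^2$.

Put $\lambda:=\log\beta$, so that $r=m\beta\lambda$. Using $\psi[1,1]=h''(1)/2$ for the first formula and (A.6) for the second,

$$T(a)\le T(1)=\frac{r^2}{2m(r-1)}=\frac\beta{r-1}\cdot\frac{r\lambda}2,\qquad\beta\psi(\beta)=\frac\beta{r-1}\,(r\lambda-1).$$

We therefore need only $r\lambda\ge2$, that is, $1/(m\beta)\le\lambda^2/2$. The equation defining $\beta$ says that $1/(m\beta)=\lambda-1+e^{-\lambda}$, which is at most $\lambda^2/2$. This proves (A.5) and Theorem 4.1. ∎

### A.2 The Oracle Inequality

We first compare the objectives of two samplers when one covers the other.

**Lemma A.1.** *If $q\ge\zeta q'$ with $\zeta\in(0,1]$, then $-L(\pi,q)\ge-\zeta L(\pi,q')$.*

*Proof.* Fix the context, and let $w=\pi/q$ and $w'=\pi/q'$. Give each negative $y_j\sim q$ a conditionally independent Bernoulli mark $B_j$ with mean $\zeta q'(y_j)/q(y_j)$. Then $w(y_j)=\mathbb E[B_jw'(y_j)/\zeta\mid y_j]$, and $w(y_0)\le w'(y_0)/\zeta$. By Jensen's inequality,

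$$-L(\pi,q)\ge\mathbb E\log\Big(1+\sum_{j=1}^K\frac{B_jw'(y_j)}{w'(y_0)}\Big).$$

Each mark equals one with probability $\zeta$, and a marked negative has law $q'$. The right side is therefore unchanged if we instead draw $y_j\sim q'$ and $B_j\sim\mathrm{Bernoulli}(\zeta)$ independently.

Now use $\log(1+ts)\ge t\log(1+s)$ for $t\in[0,1]$ and $s\ge0$, with $t=\sum_{j\ge1}B_jw'(y_j)/\sum_{j\ge1}w'(y_j)$. Given the actions, $t$ has mean $\zeta$, which proves the claim. ∎

*Proof of Theorem 4.3.* By richness, Lemma A.1 and Theorem 4.1, every $\theta\in\Theta$ satisfies

$$\zeta\Big(\frac{D(p_{\hat\theta})}{\alpha_K}+\log m\Big)-\log m\le\sup_{q\in\mathcal Q}G(p_{\hat\theta},q)\le\sup_{q\in\mathcal Q}G(p_\theta,q)+2\delta_n\le D(p_\theta)+2\delta_n.$$

Take the infimum over $\theta$ and rearrange. The first statement of the theorem is the case $\zeta=1$, $L_n=L$. ∎

### A.3 Sharpness

*Proof of Theorem 4.4.* The actions are $0$ and $1$. Fix a small $\epsilon>0$ and put $d:=c\epsilon/(1-\epsilon)^2$. Define the data and the two models by

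$$p(1)=\eta,\qquad\pi_1(1)=\epsilon,\qquad\pi_2(1)=e^{-d/\eta}.$$

As $\eta\to0$, we have $D(\pi_1)\to-\log(1-\epsilon)\ge\epsilon$ and $D(\pi_2)\to d$. Write $G=(1-\eta)G_0+\eta G_1$, where $G_y$ is the centered loss conditioned on $y_0=y$.

*The first model.* Take any sampler $q$, and put $\tau=q(1)$ and $R=w(1)/w(0)$. Then $R\tau\le\epsilon/(1-\epsilon)$. With $M\sim\mathrm{Bin}(K,\tau)$,

$$G_0=\mathbb E\log\big(1+M(R-1)/m\big).$$

This is nonpositive if $R\le1$. If $R>1$, Bernoulli's inequality and (3.2) give

$$G_0\le K\tau\log\frac{K+R}m\le cR\tau\le\frac{c\epsilon}{1-\epsilon}.$$

Jensen's inequality gives $G_1\le\log((1+K/\epsilon)/m)\le\log(1/\epsilon)$. Hence

$$\limsup_{\eta\to0}\ \sup_qG(\pi_1,q)\le\frac{c\epsilon}{1-\epsilon}<d.$$

*The second model.* Take $q=q_{\pi_2}$, which belongs to every $1$-rich class. For small $\eta$ we have $(1-1/r)\eta\le q(1)\le\eta$ and $w(0)\ge1$.

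The centered loss of a list is always at least $-\log m$, and it is zero when all candidates agree. So $G_0\ge-K\eta\log m$. Restricting the nonnegative uncentered loss to the event $y_1=0$ gives

$$G_1\ge(1-\eta)\Big(\frac d\eta+\log\big((1-1/r)\eta\big)\Big)-\log m.$$

Therefore $\liminf_{\eta\to0}G(\pi_2,q_{\pi_2})\ge d$.

For small $\eta$, the unique Stackelberg solution is thus $\pi_1$. The ratio $D(\pi_1)/D(\pi_2)$ tends to a limit of at least $\epsilon/d=\alpha_K(1-\epsilon)^2$. Choosing $\epsilon$ small and then $\eta$ small proves the theorem. ∎

### A.4 Fixed Samplers

*Proof of Theorem 4.5.* **Part (1).** The actions are $-1$, $+1$ and $\star$, with $p(\star)=\eta$ and $p(\pm1)=(1-\eta)/2$. For $\theta\in[0,2]$, let $p_\theta\propto p\,e^{u_\theta}$, where

$$u_\theta(\pm1)=\pm(1-\theta)\sqrt\varepsilon,\qquad u_\theta(\star)=\theta\eta^{-1/2}.$$

Then $\mathrm{OPT}\le D(p_0)\le\log\cosh\sqrt\varepsilon\le\varepsilon$.

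With $q=p$, some candidate equals $\star$ with probability at most $m\eta$, and the loss is $O(\eta^{-1/2})$ uniformly in $\theta$. So as $\eta\to0$, the function $G(p_\theta,p)$ converges uniformly to

$$\mathbb E\log\Big(\frac1m\sum_{j=0}^Ke^{(1-\theta)\sqrt\varepsilon\,\sigma_j}\Big),$$

where the $\sigma_j$ are independent uniform signs. The limit is continuous, vanishes at $\theta=1$, and is positive elsewhere by strict concavity of the logarithm. All minimizers therefore tend to $1$. Along them,

$$D(p_\theta)\ge\log\eta+\theta\eta^{-1/2}-\theta\eta^{1/2}\to\infty.$$

**Part (2).** Let $p$ be uniform on $\{1,\dots,N\}$, let $A$ be a set of $N/2$ actions, and put $s:=\sqrt{48m(\log N)/N}\le1$. The models are

$$\pi_0(y)\propto e^{s\mathbf 1\{y\in A\}},\qquad\pi_i(y)\propto e^{2(\log N)\mathbf 1\{y=i\}}\quad(1\le i\le N).$$

We have $D(\pi_0)=\log\cosh(s/2)\le s^2/8=6m(\log N)/N$. For $i\ge1$, we have $D(\pi_i)\ge(1-2/N)\log N\ge\frac12\log N$. It suffices to show that $\pi_0$ is never a maximizer.

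Fix $q$ and put $v=p/q$. Given the unordered list of candidates, the positive equals $y$ with probability

$$\Lambda_y:=\frac{\sum_jv(y_j)\mathbf 1\{y_j=y\}}{\sum_jv(y_j)}.$$

Consequently, a model $\pi\propto p\,e^u$ has excess loss

$$G(\pi,q)-G(p,q)=\mathbb E\Big[\log\sum_y\Lambda_ye^{u(y)}-\sum_y\Lambda_yu(y)\Big]. \tag{A.7}$$

Let $S$ be the sum of the $v$-weights of $K-1$ independent negatives, and define

$$C_{yy'}:=\frac K{N^2}\,\mathbb E\frac1{v(y)+v(y')+S}.$$

For $y\ne y'$ we have $\mathbb E[\Lambda_y\Lambda_{y'}]=\mathbb E[\mathbf 1\{y_0=y\}\Lambda_{y'}]=C_{yy'}$. Choose $i$ to maximize $v(i)$, and put $C:=\sum_yC_{iy}>0$.

By the choice of $i$, either $\Lambda_i=0$ or $\Lambda_i\ge1/m$. For $\pi_i$, the integrand in (A.7) is therefore at most

$$2(\log N)(1-\Lambda_i)\mathbf 1\{\Lambda_i>0\}\le2m(\log N)\,\Lambda_i(1-\Lambda_i).$$

So the excess loss of $\pi_i$ is at most $2mC\log N$.

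For $\pi_0$, put $t:=\sum_{y\in A}\Lambda_y$. The integrand is $\log(1-t+te^s)-st$. As a function of $s\in[0,1]$, it vanishes with its derivative at $0$ and has second derivative at least $t(1-t)/e$. It is thus at least $s^2t(1-t)/(2e)$. The choice of $i$ also gives $C_{yy'}\ge(C_{iy}+C_{iy'})/2$, so

$$\mathbb E[t(1-t)]=\sum_{y\in A,\ y'\notin A}C_{yy'}\ge\frac{NC}4.$$

The excess loss of $\pi_0$ is at least $s^2NC/(8e)=(6/e)\,mC\log N$, which exceeds that of $\pi_i$. ∎

### A.5 Proper Losses

*Proof of Theorem 4.7.* After adding a constant, we may assume $\phi(1,\dots,1)=0$.

**Step 1: Normalization.** For a pair $I=(p,\pi)$ of positive distributions on $\{0,1\}$, write $D(I)$ for the KL divergence and $\Delta(I):=\sup_qG^\phi(\pi,q)$. Choosing $q=\pi$ shows that $\Delta(I)\ge0$.

If $\pi=p$, then $G^\phi(p,q)=\frac1m\mathbb E\sum_iv_i\phi_i(v)$, where the $v_i$ are the weights of $m$ independent draws from $q$. Properness with $v'=(1,\dots,1)$ makes this nonpositive. So $\Delta(I)=0$ when $\pi=p$.

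Now take two pairs $I,I'$ with positive divergences, and place them in two contexts of probabilities $\gamma$ and $1-\gamma$. Consider two models. One makes the error of $I$ in the first context and is exact in the second. The other is exact in the first context and makes the error of $I'$ in the second. Since $\phi$ achieves factor $\alpha$,

$$\gamma D(I)>\alpha(1-\gamma)D(I')\quad\Longrightarrow\quad\gamma\Delta(I)>(1-\gamma)\Delta(I').$$

Hence all ratios $\Delta/D$ are positive, finite, and within a factor $\alpha$ of each other. After multiplying $\phi$ by a positive constant,

$$D(I)/\alpha\le\Delta(I)\le D(I)\qquad\text{for all }I. \tag{A.8}$$

**Step 2: Lists with two weight values.** Consider a list with $k$ weights equal to $R$ and $m-k$ weights equal to $1$, where $1\le k\le K$. Let $A_k(R)$ be the loss when the positive has weight $1$, and $B_k(R)$ the loss when it has weight $R$. Properness gives

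$$(m-k)A_k(R)+kRB_k(R)\le(m-k)A_k(R')+kRB_k(R'). \tag{A.9}$$

Applying (A.9) to the pairs $(R,1)$ and $(1,R)$, we get

$$(m-k)A_k(R)+kRB_k(R)\le0\le(m-k)A_k(R)+kB_k(R).$$

It follows that $(R-1)A_k(R)\ge0$.

Let $G_y$ be the expected loss given $y_0=y$. For fixed $\pi$ and $q$, let $p$ tend to the point mass at $y$ in (A.8). This gives $G_y\le-\log\pi(y)$. With $\tau=q(1)$ and $R=w(1)/w(0)$, the case $y=0$ reads

$$G_0=\sum_{k=1}^K\binom Kk\tau^k(1-\tau)^{K-k}A_k(R)\le\log\Big(1+\frac{R\tau}{1-\tau}\Big), \tag{A.10}$$

for all $R>0$ and $\tau\in(0,1)$. The bound on $G_1$ is uniform in $q$, so letting $p(1)\to0$ in the left half of (A.8) gives

$$\sup_qG_0\ge\alpha^{-1}\log(1+\sigma),\qquad\sigma:=\pi(1)/\pi(0). \tag{A.11}$$

**Step 3: The charge for wasted probability.** Define $\Gamma(R):=KA_1(R)/R$ and $\Gamma^*:=\sup_{R\ge1}\Gamma(R)\ge0$.

If $R\le1$, then $G_0\le0$. If $R\ge1$, all terms in (A.10) are nonnegative, and taking $\tau=1/2$ there gives $\sum_k\binom KkA_k(R)\le2^KR$. For a general sampler with $R\ge1$, we have $\tau\le R\tau\le\sigma$, and so

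$$G_0\le\tau R\,\Gamma(R)+2^K\tau^2R\le\sigma\Gamma^*+2^K\sigma^2.$$

Letting $\sigma\to0$ in (A.11) yields $\Gamma^*\ge1/\alpha$. It remains to bound $\Gamma$ from above.

**Step 4: Large weights.** Take $\tau=1/m$ in (A.10), with $R\ge1$, and keep only the term $k=1$. Since $(K/m)^K\ge1/e$, we obtain $A_1(R)\le e\log(1+R/K)$. For $R\ge6K$ this gives

$$\Gamma(R)\le\frac{e\log7}6<1-\frac1{6e}.$$

**Step 5: Small weights.** Fix $R\ge1$ and $\rho>0$. Take $p(1)=\eta$ and $\pi(1)=\rho\eta$, and choose the sampler whose weight ratio is $R$. As $\eta\to0$, we have $\tau\sim\rho\eta/R$, so

$$G^\phi=\eta\big(B_1(R)+\rho\,\Gamma(R)\big)+o(\eta),\qquad D=\eta(\rho-1-\log\rho)+o(\eta).$$

By (A.8), $B_1(R)+\rho\,\Gamma(R)\le\rho-1-\log\rho$. Choosing $\rho=e^{-B_1(R)}$ gives

$$\Gamma(R)\le1-e^{B_1(R)}\le1. \tag{A.12}$$

Put $J:=\Gamma+B_1$, so that $J(1)=0$. For $1\le R<R'$, divide (A.9) with $k=1$ by $R$ to get

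$$J(R)\le J(R')+\Gamma(R')\Big(\frac{R'}R-1\Big)\le J(R')+\frac{R'}R-1.$$

Summing along the points $R^{j/n}$ for $0\le j\le n$ gives $0\le J(R)+n(R^{1/n}-1)$. Letting $n\to\infty$ shows that $J(R)\ge-\log R$, and hence $B_1(R)\ge-1-\log R$. By (A.12),

$$\Gamma(R)\le1-\frac1{eR}.$$

Use this bound for $R\le6K$ and Step 4 for $R\ge6K$. Together with Step 3, we obtain $1/\alpha\le\Gamma^*\le1-1/(6eK)$. Since $6e<17$, it follows that $\alpha\ge1+1/(17K)$. ∎
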